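\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,geometry,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sh}{sh}

\title{Proximal splitting without Clarke regularity\\ can fail from every starting point}
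\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atenas and Solodov recently proved that bounded iterates of the Davis--Yin and Primal-Dual Hybrid Gradient (PDHG) methods with vanishing stepsizes have a stationary accumulation point when all terms of the objective are locally Lipschitz and Clarke regular. We show that regularity cannot be omitted, even if there is no subgradient step and every proximal subproblem is solved globally. We construct Lipschitz functions $f$ and $g$ on $\R^4$, with $f$ convex and $f+g$ coercive, on which the Douglas--Rachford iterates are bounded and have no Clarke stationary accumulation point. This holds for every starting point, every choice of proximal points, and every nonincreasing, vanishing, nonsummable stepsize sequence. A second instance, with $f$ piecewise linear instead of convex, does the same for PDHG under any prescribed bound on the extrapolation parameter and on the product of the stepsizes. The construction can make either method follow any smooth compactly supported vector field, up to an arbitrarily small error. Some restriction on the stepsizes is necessary: with suitably alternating long and short steps, the Douglas--Rachford method has only stationary accumulation points for every Lipschitz pair with coercive sum.
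\end{abstract}

\section{Introduction}

This paper concerns the assumptions under which proximal splitting methods find stationary points. Our first model is
\begin{equation}\label{eq:P1}
\min_{x\in\R^d}\;F(x):=f(x)+g(x),
\end{equation}
where $f$ and $g$ are Lipschitz continuous. It is the case $h=0$ of the model $f+g+h$ treated by Davis--Yin splitting \cite{DY}, which then becomes Douglas--Rachford splitting (DRS) \cite{LM}. We use the form with variable stepsizes and momentum in \cite[Algorithm 1]{AS}, with exact proximal points. From arbitrary $x^0,x^1,z^1$, it computes
\begin{equation}\label{eq:DRS}
\left\{\begin{aligned}
y^k&\in\prox_{\sigma_kg}(2x^k-z^k),& z^{k+1}&=z^k+y^k-x^k,\\
u^k&\in\prox_{\tau_kf}(z^{k+1}),& x^{k+1}&=u^k+\gamma_k(x^k-x^{k-1}).
\end{aligned}\right.
\end{equation}
Here $\sigma_k,\tau_k>0$ and $\gamma_k\ge0$ are tied to stepsizes $\alpha_k>0$ by
\begin{equation}\label{eq:parDRS}
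\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad
\frac{\sigma_k}{\alpha_k}\to1,\quad\frac{\tau_k}{\alpha_k}\to1,\quad
\frac{\gamma_k+\gamma_{k-1}}{\alpha_k}\to0.
\end{equation}

Our second model contains a linear map $L$:
\begin{equation}\label{eq:P2}
\min_{x\in\R^d}\;F(x):=f(Lx)+g(x).
\end{equation}
For it we consider the PDHG method \cite{CP} in the form of \cite[Algorithm 2]{AS}, again with exact proximal points and arbitrary starting points:
\begin{equation}\label{eq:PDHG}
\left\{\begin{aligned}
y^{k+1}&\in\prox_{\sigma_k^{-1}f}(Lu^k+\sigma_k^{-1}z^k),& z^{k+1}&=z^k+\sigma_k(Lu^k-y^{k+1}),\\
x^{k+1}&\in\prox_{\tau_kg}(x^k-\alpha_kL^*z^{k+1}),& u^{k+1}&=x^{k+1}+\theta_{k+1}(x^{k+1}-x^k).
\end{aligned}\right.
\end{equation}

Two kinds of guarantee for nonconvex DRS are relevant here. If $f$ has a Lipschitz gradient, a small constant stepsize works and $g$ needs no regularity \cite{LP,TP}. If both functions are Clarke regular, vanishing stepsizes work and neither needs to be smooth. More precisely, Atenas and Solodov \cite[Theorems 4.1 and 5.1]{AS} prove for both methods that bounded iterates have a stationary accumulation point. If the stationary values form a nowhere dense set, all accumulation points are stationary.

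It is natural to ask whether smoothness and regularity can be dropped together. A negative answer is to be expected once a subgradient step is present, in view of \cite{DD}. Exact proximal steps are different, because they compare function values and leave no freedom to pick a misleading Clarke subgradient. For example, the proximal point method decreases any Lipschitz function, whatever the stepsizes. We show that the answer is nevertheless negative whenever
\begin{equation}\label{eq:mono}
\limsup_{k\to\infty}\alpha_{k+1}/\alpha_k\le1,
\end{equation}
which covers all nonincreasing stepsizes. Our results fall into three groups.

\paragraph{Failure from every starting point.}
There is a single Lipschitz pair on $\R^4$, with $f$ a seminorm, such that every run of \eqref{eq:DRS} under \eqref{eq:parDRS} and \eqref{eq:mono} is bounded and has no stationary accumulation point (Theorem~\ref{t:DRS}). The objective is coercive and has at most two stationary values. Even a run started at a global minimizer leaves it. Theorem~\ref{t:PDHG} is the counterpart for PDHG. There $f$ is piecewise linear and nonconvex, and the instance depends on an upper bound for $\tau_k\sigma_k$ and $\theta_k$. The DRS example also limits quantitative versions of \cite{AS}: on weakly convex problems in $\R^4$ with a common Lipschitz constant, but no common modulus of weak convexity, the iterates can stay far from stationarity for arbitrarily long (Corollary~\ref{c:rate}).

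\paragraph{Prescribed dynamics.}
Take any Lipschitz function $\varphi$ and any smooth compactly supported vector field $W$ on $\R^n$. Under the same conditions on the parameters, the two theorems give instances on $\R^{n+2}$ with $F(\xi,0)=\varphi(\xi)$ whose iterates asymptotically follow $\dot\xi\in W(\xi)-\partial\varphi(\xi)$, up to any prescribed error in the velocity.

\paragraph{Two ways to recover stationarity.}
If $f$ is continuously differentiable, no such DRS example exists (Proposition~\ref{p:C1}). If \eqref{eq:mono} is abandoned, there are parameters satisfying \eqref{eq:parDRS} for which DRS has only stationary accumulation points on every Lipschitz pair with coercive sum (Theorem~\ref{t:alt}). Thus, on our instance, $\alpha_k=1/k$ always fails, while $\alpha_{2j}=1/j$, $\alpha_{2j-1}=1/j^2$ with $\sigma_k=\tau_k=\alpha_k$ always succeeds.

\medskip
The closest earlier result is due to Daniilidis and Drusvyatskiy \cite[Theorem 6]{DD}. They give a Lipschitz function on $\R^4$, one subgradient selection and one starting point such that, for all nonsummable square-summable stepsizes, the subgradient iterates are bounded and have no stationary accumulation point. R\'ios-Zertuche \cite{RZ} constructs individual subgradient sequences with nonstationary accumulation points, which also have stationary ones. In the nonconvergent splitting example of Tao \cite[Theorem 4.1]{Tao}, all accumulation points are stationary in the sense used there. Cycles of splitting methods with fixed parameters and suitable starting points are also known; see \cite{BN} and \cite[Appendix C]{ADMM}. We know of no earlier example in which exact proximal splitting misses the stationary set from all starting points and for all nonincreasing, vanishing, nonsummable stepsizes.

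The construction has two parts. The first is a \emph{clock}: two of the coordinates, divided by the stepsize, settle into a periodic motion. Rescaled periodic orbits were used by Li \cite{Li} and by Li and Hu \cite{LH} to attract subgradient iterates to Clarke stationary points that are not minimizers. Our clock is proximal and starts from any state. The second part is a \emph{ratchet}: the clock switches between oscillating potentials that sum to zero but whose proximal steps do not commute. This is the Lie bracket effect familiar from control theory and extremum seeking \cite{DSEJ}. We arrange for it to produce the same drift at every scale, so that one function serves all stepsizes.

Section~\ref{s:prelim} collects notation and a lemma on stepsizes. Section~\ref{s:build} builds the clock and the ratchet, and analyzes an abstract proximal scheme. Sections~\ref{s:DRS} and~\ref{s:PDHG} show that DRS and PDHG are instances of that scheme and draw the consequences.

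\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Variational analysis tools}

Throughout, $|\cdot|$ is the Euclidean norm, $\bar B(x,r)$ is a closed ball, and $a_+=\max\{a,0\}$. ``Lipschitz'' means globally Lipschitz, and ``smooth'' means $C^\infty$ from now on. We identify $\R^2$ with $\CC$. For $x=(\xi,w)\in\R^n\times\CC$ we write $\pi_1x=\xi$ and $\pi_2x=w$.

The Clarke subdifferential $\partial\phi(x)$ is the convex hull of the limits of gradients of $\phi$ at points tending to $x$. It is upper semicontinuous, contains $0$ at local minimizers, and satisfies $\partial(\phi_1+\phi_2)\subseteq\partial\phi_1+\partial\phi_2$; see \cite{Clarke}. The set of \emph{stationary points} is
\[
S=\{x:\ 0\in L^*\partial f(Lx)+\partial g(x)\},
\]
with $L=I$ for \eqref{eq:P1}. It contains every point at which $0\in\partial F$.

For Lipschitz $\phi$ and $t>0$, let
\[
\phi_t(q)=\min_y\Big\{\phi(y)+\frac1{2t}|y-q|^2\Big\},
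\]
and let $\prox_{t\phi}(q)$ be the nonempty set of global minimizers. The function $\phi_t$ is $\Lip(\phi)$-Lipschitz. Every $y\in\prox_{t\phi}(q)$ satisfies $(q-y)/t\in\partial\phi(y)$, so it is also a stationary proximal point in the sense of \cite{AS}. On $\CC$ we write $\sh_\lambda=\prox_{\lambda|\cdot|}$. This map keeps the direction of $q$ and reduces its modulus to $(|q|-\lambda)_+$. It is $1$-Lipschitz in $q$ and in $\lambda$.

\subsection{Stepsizes and limit curves}

A positive sequence $\{t_k\}$ is \emph{admissible} if $t_k\to0$, $\sum_kt_k=\infty$ and $\limsup_kt_{k+1}/t_k\le1$. A set $\mathcal N\subseteq\N$ is \emph{negligible} if, for every $C>0$,
\[
\sum_{j\in\mathcal N\cap[k,l]}t_j\to0\quad\text{as }k\to\infty,\text{ uniformly over }l\text{ with }\sum_{j=k}^lt_j\le C.
\]
An index $k$ is \emph{$(\nu,P)$-steady} if $|t_j/t_k-1|\le\nu$ whenever $|j-k|\le P$.

\begin{lemma}\label{l:steady}
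Let $\{t_k\}$ be admissible, $\nu>0$ and $P\in\N$. The indices that are not $(\nu,P)$-steady form a negligible set. So do the indices within distance $P$ of any given negligible set.
\end{lemma}

\begin{proof}
Choose $c\in(0,1/2]$ such that $k$ is steady whenever $|t_{j+1}/t_j-1|\le c$ for $k-P\le j<k+P$. Eventually all these ratios are at most $1+c$. Hence, for a large unsteady $k$, there is a first $j$ in this range with $t_{j+1}<(1-c)t_j$, and
\[
t_k\le2^Pt_j\le2^Pc^{-1}(t_j-t_{j+1}).
\]
Each $j$ is used by at most $2P$ indices $k$. On a range starting at $j_0$ over which $\sum t_j$ is bounded,
\[
\sum_j(t_j-t_{j+1})_+\le t_{j_0}+\sum_j(t_{j+1}-t_j)_+=o(1)\quad\text{as }j_0\to\infty.
\]
This proves the first claim. The second follows because $t_k\le2t_j$ if $k$ is $(1/2,P)$-steady and $|j-k|\le P$.
\end{proof}

As in \cite{BHS}, we interpolate a sequence $\{\xi^k\}$ by the piecewise linear curve $\hat\xi$ with $\hat\xi(\sum_{j<k}t_j)=\xi^k$. A \emph{limit curve} is a locally uniform limit on $\R$ of translates $\hat\xi(t+\cdot)$ along a sequence $t\to\infty$. Suppose that $\xi^{k+1}-\xi^k=O(t_k)+o(t_{k-1})$. The second terms add up to $o(1)$ on time intervals of bounded length. Hence all limit curves are Lipschitz and, by the Arzel\`a--Ascoli theorem, each accumulation point of $\{\xi^k\}$ is the value at time $0$ of a limit curve.

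\section{The clock and the ratchet}\label{s:build}

\subsection{The clock}

Let $m\ge3$ be odd. Then $\omega=-\ee^{-\ii\pi/m}$ is a primitive $m$-th root of unity. For a small $\ell>0$ and $j\in\Z$, define
\[
K_j=\omega^j\conv\{\ee^{-\ii\ell},\ee^{\ii\ell}\},\qquad b_j^+=\omega^j\ee^{-\ii\ell},\qquad b_j^-=\overline{b_j^+}.
\]
These are $m$ short chords of the unit circle and their $2m$ endpoints. Put $K=\bigcup_jK_j$ and
\[
G(w)=\min_j\max_{b\in K_j}\langle b,w\rangle,\qquad T(v)=v-\prox_G(v).
\]
The function $G$ is piecewise linear, positively homogeneous and $1$-Lipschitz. The midpoints of the chords have modulus $\cos\ell$, so $G(w)\ge-|w|\cos\ell$.

\begin{lemma}\label{l:clock}
There are $\ell\in(0,\pi/(2m))$ and $r>0$ for which the following hold.
\begin{enumerate}[(i)]
\item If $b\in T(v)$, then $b\in K$, $|v-b|\ge1/2$ and $\langle b,v-b\rangle\ge-|v-b|\cos\ell$.
\item If $\dist(v,K)\le r$, then every element of $T(v)$ is one of the endpoints $b_j^\pm$.
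\item If $|v-b_j^\pm|\le r$, then $T(v)=\{b_{j+1}^\pm\}$, with the same sign.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimum over $w$ of $\max_{b\in K_j}\langle b,w\rangle+\frac12|w-v|^2$ equals $\frac12|v|^2-\frac12\dist(v,K_j)^2$, and is attained only at $v-\proj_{K_j}(v)$. Thus $T(v)$ consists of the projections of $v$ onto the chords \emph{farthest} from $v$. For small $\ell$ we have $\dist(K_0,K_1)\ge1$, so $|v-b|\ge1/2$. The projection inequality, tested at the midpoint of the chord, completes (i).

By rotational symmetry, it suffices to prove (ii) and (iii) for $v$ near $K_0$. As $\ell,r\to0$, such $v$ tend to $1$ and $K_j$ shrinks to $\omega^j$. The $m$-th roots of unity farthest from $1$ are $\omega$ and $\bar\omega$, so only $K_1$ and $K_{-1}$ can be farthest. Moreover, $\bar\omega K_1=\cos\ell+\ii[-\sin\ell,\sin\ell]$, while $\operatorname{Im}(\bar\omega v)\to-\sin(\pi/m)$. Hence $\proj_{K_1}(v)=b_1^+$ for small $\ell$ and $r$. By conjugation, $\proj_{K_{-1}}(v)=b_1^-$. This proves (ii).

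Fix such an $\ell$ and decrease $r$ so that $r<\sin\ell$. The points $b_1^\pm$ are conjugate, and $\operatorname{Im}b_1^+>0$. If $|v-b_0^+|\le r$, then $\operatorname{Im}v<0$, so $b_1^+$ is strictly the farther one. The other sign follows by conjugation.
\end{proof}

\subsection{The abstract proximal scheme}\label{ss:scheme}

Fix a Lipschitz function $\varphi:\R^n\to\R$ and a vector field of the form
\begin{equation}\label{eq:W}
W=\frac1m\sum_{l=1}^Ja_l^2\,|\nabla\Theta_l|^2\,\nabla\Theta_l,\qquad m=8J+1.
\end{equation}
Here $a_l:\R^n\to\R$ is smooth with compact support, and $\Theta_l$ is a smooth map from a neighborhood of that support to $\R/2\pi\Z$. Every smooth compactly supported field has this form with $J=2n$. Indeed, use the phases $\pm\xi_i$ with amplitudes $\sqrt m\,(\chi_0\pm W_i)/2$, where $\chi_0$ is a cutoff equal to $1$ on the support of $W$.

A \emph{dial} is a family of $2m$ distinct points $d_i^\pm$ of the unit circle, with $i$ read modulo $m$. Fix a dial.

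\begin{definition}[Driven sequence]\label{d:driven}
Let $\Psi:\R^n\times\CC\to\R$ be Lipschitz, $\delta>0$, and $\{t_k\}$ admissible. A sequence $\{\xi^k\}$ is \emph{driven} if there are $p^k\in\CC$ such that:
\begin{enumerate}[(a)]
\item for all large $k$, $\xi^{k+1}\in\prox_{t_k(\varphi+\Psi(\cdot,\,t_kp^k))}(\tilde\xi^k)$, where $\tilde\xi^k=\xi^k+o(t_{k-1})$;
\item for each $k$ outside a negligible set, there are an integer $i$ and a sign such that $|p^j-d_{i+j}^\pm|\le\delta$ whenever $|j-k|\le m$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:ratchet}
For every $\varepsilon>0$ there are $\delta>0$ and a Lipschitz function $\Psi$, smooth on $\{w\ne0\}$ and zero on $\{w=0\}$, with the following properties.
\begin{enumerate}[(i)]
\item $\Psi(\xi,\cdot)=0$ if $\xi$ lies outside the supports of all the $a_l$. The distance from $\nabla_\xi\Psi(\xi,w)$ to the span of the vectors $a_l(\xi)\nabla\Theta_l(\xi)$ is $O(|w|)$, uniformly in $\xi$.
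\item Every limit curve of a driven sequence satisfies, almost everywhere,
\begin{equation}\label{eq:flow}
\dot\xi\in W(\xi)-\partial\varphi(\xi)+\bar B(0,\varepsilon).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Take a smooth $\chi$ with compact support in $(1/2,2)$ such that $\sum_{j\in\Z}\chi(2^js)^2=1$ for all $s>0$. For $\mu\in(0,1)$, to be chosen later, put $A(s)=\chi(s/\mu^2)/\sqrt s$. Write each $i\in\{0,\dots,8J-1\}$ as $i=8(l-1)+4\iota+q$, with $\iota\in\{0,1\}$ and $q\in\{0,1,2,3\}$. Set
\[
\psi_i(\xi,s)=a_l(\xi)\sum_{\substack{j\ge0\\ j\equiv\iota\ (\mathrm{mod}\ 2)}}2^{-j}A(2^js)\sin\Big(2^j\Theta_l(\xi)-\frac{q\pi}2\Big),\qquad\psi_{8J}=0.
\]
Let $\kappa_i$ be a smooth function on the unit circle, equal to $1$ near $d_i^+$ and $d_i^-$ and to $0$ near the other points of the dial. Define
\[
\Psi(\xi,w)=\sum_{i=0}^{m-1}\kappa_i(w/|w|)\,\psi_i(\xi,|w|),\qquad\Psi(\xi,0)=0.
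\]
We write $C_\mu$ for constants that may depend on $\mu$. At most one term of $\psi_i$ is nonzero at a given point, and for that term $\mu^2/2<2^js<2\mu^2$. Therefore $|\psi_i|\le C_\mu s$ and $|\nabla\psi_i|\le C_\mu$, so $\Psi$ is Lipschitz. The part of $\nabla_\xi\psi_i$ containing $\nabla a_l$ is at most $C_\mu s$. This proves (i).

\emph{Blocks.} For a driven sequence, optimality gives $s^k\in\partial\varphi(\xi^{k+1})$ with
\begin{equation}\label{eq:step}
\xi^{k+1}=\xi^k-t_k(s^k+\Gamma^k)+o(t_{k-1}),\qquad\Gamma^k:=\nabla_\xi\Psi(\xi^{k+1},t_kp^k).
\end{equation}
Call $\{k,\dots,k+m-1\}$ a \emph{block} if $p^{k+i}$ is within $\delta$ of $\{d_i^+,d_i^-\}$ for $0\le i<m$, and $|t_{k+i}/t_k-1|\le\delta$ for $-1\le i<m$. For small $\delta$, distinct blocks are disjoint. Every $(\delta/3,m)$-steady index satisfying Definition~\ref{d:driven}(b) lies in a block. By Lemma~\ref{l:steady}, the indices outside blocks form a negligible set.

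Consider a block starting at a large index $k$, and put $t=t_k$. In the next computation the constants in $O(\cdot)$ are independent of $\mu$ and $\delta$, and $E$ denotes any term bounded by $C_\mu\delta+o(1)$ as $k\to\infty$. We claim that
\begin{equation}\label{eq:block}
\sum_{i=0}^{m-1}\Gamma^{k+i}=-mW(\xi^k)+O(\mu)+E.
\end{equation}
The points $\xi^k,\dots,\xi^{k+m}$ are within $C_\mu t$ of each other. For small $\delta$, step $k+i$ uses the potential $\psi_i(\cdot,s)$ for some $s$ with $|s/t-1|\le3\delta$.

\emph{Four consecutive steps.} Fix $l$ and $\iota$. Let $\zeta_0,\dots,\zeta_4$ be the iterates joined by the corresponding four steps, and $\Gamma_0,\dots,\Gamma_3$ the corresponding gradients. Let $j$ be the unique integer of parity $\iota$ with $\mu^2/2\le2^jt<2\mu^2$. It is nonnegative for large $k$, and for small $\delta$ no other term of the potentials is active.

If $a_l(\xi^k)=0$, then each $\Gamma_q$ is $o(1)$. Otherwise, take a real lift of $\Theta_l$ near $\xi^k$ and put
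\[
v=\nabla\Theta_l(\xi^k),\quad b=a_l(\xi^k)A(2^jt),\quad\lambda=2^jt\,b\,|v|^2,\quad\vartheta_q=2^j\Theta_l(\zeta_q).
\]
Then $b=O(1/\mu)$, $\lambda=O(\mu)$, and
\[
\Gamma_q=b\cos(\vartheta_{q+1}-q\pi/2)\,v+E.
\]
Since $2^jt=O(\mu^2)$, equation \eqref{eq:step} and a first-order expansion of $\Theta_l$ give
\[
\vartheta_{q+1}-\vartheta_q=-\lambda\cos(\vartheta_{q+1}-q\pi/2)+O(\mu^2)+E.
\]
In particular, $\vartheta_q-\vartheta_0=O(\mu)+E$. Put $c_q=\cos(\vartheta_0-q\pi/2)$ and $s_q=\sin(\vartheta_0-q\pi/2)$. Substituting back, $\vartheta_{q+1}-\vartheta_0=-\lambda(c_0+\dots+c_q)+O(\mu^2)+E$, and hence
\[
\cos(\vartheta_{q+1}-q\pi/2)=c_q+\lambda s_q(c_0+\dots+c_q)+O(\mu^2)+E.
\]
Now $(c_q)=(c_0,s_0,-c_0,-s_0)$ and $(s_q)=(s_0,-c_0,-s_0,c_0)$. Thus $\sum_qc_q=0$, and
\[
\sum_{q=0}^3s_q(c_0+\dots+c_q)=s_0c_0-c_0(c_0+s_0)-s_0^2=-1,
\]
whatever the value of $\vartheta_0$. It follows that
\[
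\sum_{q=0}^3\Gamma_q=-b\lambda v+O(\mu)+E=-\chi(2^jt/\mu^2)^2\,a_l(\xi^k)^2|v|^2v+O(\mu)+E.
\]
The factors $\chi(2^jt/\mu^2)^2$ for the two parities add up to $1$. Summing over $\iota$ and $l$ proves \eqref{eq:block}.

\emph{Passage to the limit.} Choose first $\mu$ and then $\delta$ small. By \eqref{eq:block}, every sufficiently late block $I$ satisfies
\[
\Big|\sum_{j\in I}t_j\big(\Gamma^j+W(\xi^{j+1})\big)\Big|\le\varepsilon\sum_{j\in I}t_j.
\]
Let $\xi(\cdot)$ be a limit curve and $a<a'$. Sum \eqref{eq:step} over the indices corresponding to the translates of $[a,a']$. The error terms and the indices outside complete blocks contribute $o(1)$. Hence $(\xi(a')-\xi(a))/(a'-a)$ is within $\varepsilon$ of the closed convex hull of the sets $W(\zeta)-\partial\varphi(\zeta)$ with $|\zeta-\xi(a)|\le C_\mu(a'-a)$. Let $a'\downarrow a$ at a point of differentiability. Upper semicontinuity and convexity of the values of $\partial\varphi$ give \eqref{eq:flow}.
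\end{proof}

\subsection{An attracting annulus}\label{ss:annulus}

Both counterexamples use the following data. Let $n=2$, regard $\xi$ as a complex number, and write $\rho=|\xi|$. Take a smooth $\chi_1:\R\to[0,1]$ with compact support in $(1/2,3)$ that equals $1$ on $[1,5/2]$. Set
\begin{equation}\label{eq:data}
\varphi(\xi)=|\rho-1|,\qquad W(\xi)=\chi_1(\rho)^2(3-\rho)\,(1+\ii)\frac\xi\rho,\qquad\varepsilon=\frac14.
\end{equation}
We represent $W$ in the form \eqref{eq:W} with $J=1$, $m=9$, and
\[
\Theta_1=\arg\xi+\log\rho,\qquad\nabla\Theta_1=(1+\ii)\frac{\xi}{\rho^2},\qquad a_1=3\chi_1(\rho)\sqrt{\rho^3(3-\rho)_+/2}.
\]
Put $\mathcal A=\{\xi:3/2\le|\xi|\le5/2\}$ and $e(\xi)=(1-\ii)\xi/(\sqrt2\rho)$.

\begin{lemma}\label{l:annulus}
For these data and any dial, let $\Psi$ and $\delta$ be given by Theorem~\ref{t:ratchet}.
\begin{enumerate}[(i)]
\item Every driven sequence is bounded, and its accumulation points lie in $\mathcal A$.
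\item Let $g(\xi,w)=\varphi(\xi)+\phi(w)+\Psi(\xi,\lambda w)$, with $\phi$ Lipschitz and $\lambda>0$. If $|\xi|\notin\{0,1\}$, then $\langle\pi_1s,e(\xi)\rangle=\sign(|\xi|-1)/\sqrt2$ for all $s\in\partial g(\xi,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ vanishes for $\rho>3$ and for $\rho<1/2$. If $|\xi^{k+1}|>3$, optimality therefore gives $|\xi^{k+1}|=|\tilde\xi^k|-t_k$. For large $k$ this implies $|\xi^{k+1}|+t_k\le|\xi^k|+t_{k-1}$, so the sequence is bounded. If $|\xi^{k+1}|<1/2$, then $|\xi^{k+1}|$ minimizes $-\rho+(\rho-|\tilde\xi^k|)^2/(2t_k)$ over $[0,1/2)$. Hence $|\xi^{k+1}|=|\tilde\xi^k|+t_k$.

Along a limit curve we thus have $\dot\rho=1$ where $\rho<1/2$. Elsewhere we take the radial component of \eqref{eq:flow}. Together these give, almost everywhere,
\[
\dot\rho\ge1/4\ \text{ where }\rho\le3/2,\qquad\dot\rho\le-1/4\ \text{ where }\rho\ge5/2.
\]
The curve is bounded and defined on all of $\R$. If $\rho(0)<3/2$, going backward in time would make $\rho$ negative. If $\rho(0)>5/2$, it would make $\rho$ unbounded. So $\xi(0)\in\mathcal A$, which proves (i).

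The unit vector $e(\xi)$ is orthogonal to $\nabla\Theta_1(\xi)$, and $\langle\nabla\varphi(\xi),e(\xi)\rangle=\sign(|\xi|-1)/\sqrt2$. By Theorem~\ref{t:ratchet}(i), the identity in (ii) holds for all limits of gradients at $(\xi,0)$, and hence on their convex hull.
\end{proof}

\section{Nonconvex DRS method without Clarke regularity}\label{s:DRS}

We now apply the construction to \eqref{eq:DRS}, under the following condition.

\begin{assumption}\label{as:DRS}
The parameters of \eqref{eq:DRS} satisfy \eqref{eq:parDRS} and \eqref{eq:mono}.
\end{assumption}

Some identities need only \eqref{eq:parDRS} and Lipschitz continuity of $f$ and $g$. Put $q^k=2x^k-z^k$ and $\Delta^k=\gamma_k(x^k-x^{k-1})$. The vectors $s_g^k=(q^k-y^k)/\sigma_k\in\partial g(y^k)$ and $s_f^k=(z^{k+1}-u^k)/\tau_k\in\partial f(u^k)$ are bounded, and for $k\ge2$,
\begin{equation}\label{eq:id}
\begin{gathered}
z^{k+1}=x^k-\sigma_ks_g^k,\qquad q^k=x^k-\tau_{k-1}s_f^{k-1}+\Delta^{k-1},\\
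x^{k+1}=x^k-\sigma_ks_g^k-\tau_ks_f^k+\Delta^k.
\end{gathered}
\end{equation}
Since $\gamma_k\to0$, the last identity gives $x^{k+1}-x^k\to0$. Consequently,
\begin{equation}\label{eq:mom}
\Delta^k=o(\min\{\alpha_k,\alpha_{k+1}\}),
\end{equation}
and $x^k,y^k,z^k,u^k$ differ from one another by $o(1)$.

\subsection{The DRS abstract proximal scheme}

Fix $\varphi$ and $W$ as in Section~\ref{ss:scheme}, and $\varepsilon>0$. Take the clock of period $m$, and set
\[
R=|1-\omega|\ge1,\qquad d_j^\pm=(b_{j-1}^\pm-b_j^\pm)/R.
\]
Explicitly, $d_j^+=-\ee^{\ii(\pi/(2m)-\ell)}\omega^j$ and $d_j^-=\overline{d_j^+}$. These points form a dial because $0<\ell<\pi/(2m)$. Let $\Psi$ and $\delta$ be given by Theorem~\ref{t:ratchet}, and define
\begin{equation}\label{eq:fg}
f(\xi,w)=6M|w|,\qquad g(\xi,w)=\varphi(\xi)+MG(w)+\Psi\Big(\xi,\frac w{MR}\Big).
\end{equation}

\begin{proposition}\label{p:DRS}
There is $M\ge1$ such that $g$ is $2M$-Lipschitz in $w$ and the following holds. For every run of \eqref{eq:DRS} on \eqref{eq:fg} under Assumption~\ref{as:DRS}, the sequence $\xi^k=\pi_1y^{k-1}$ is driven with $t_k=\sigma_k$, and $x^k-(\xi^k,0)\to0$.

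The same is true for any Lipschitz $f$ such that $f(\cdot,0)=0$ and $f(\xi,\cdot)-6M|\cdot|$ is $2M$-Lipschitz for every $\xi$.
\end{proposition}

\begin{proof}
Let $r'=\min\{r/2,\delta/3,1\}$. There is $\nu\in(0,r']$ with the following property.
\begin{quote}
$(*)$ Suppose that $|\beta|\le2$, $|v-\beta|\le\nu$ and $|\tilde G-G|\le\nu|\cdot|$. If $\eta$ minimizes $\tilde G+\frac12|\cdot-v|^2$, then $v-\eta$ is within $r'$ of $T(v')$ for some $v'\in\bar B(\beta,r')$.
\end{quote}
Indeed, along a sequence of counterexamples with $\nu\to0$ the minimizers are bounded. We may assume that $\beta\to v'$ and $\eta\to\eta'$. Passing to the limit gives $\eta'\in\prox_G(v')$, a contradiction. Choose $M\ge1$ with $\Lip(\Psi)\le\nu M^2R$. Then $g$ is $2M$-Lipschitz in $w$, so $\beta^k:=\pi_2s_g^k/M$ satisfies $|\beta^k|\le2$.

Optimality of $u^k$ with respect to $w$ gives $|\pi_2u^k|\le(|\pi_2z^{k+1}|-4M\tau_k)_+$. By \eqref{eq:id} and \eqref{eq:mom}, for large $k$,
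\[
|\pi_2u^k|\le\big(|\pi_2u^{k-1}|+|\Delta^{k-1}|+2M\sigma_k-4M\tau_k\big)_+\le\big(|\pi_2u^{k-1}|-M\alpha_k\big)_+.
\]
Thus $\pi_2u^k=0$ eventually. Since $f(\cdot,0)=0$, optimality with respect to $\xi$ then gives $u^k=(\pi_1z^{k+1},0)$. For large $k$, therefore,
\[
\pi_1z^k=\xi^k-\pi_1\Delta^{k-2},\qquad\pi_2z^k=\pi_2\Delta^{k-2}-Mt_{k-1}\beta^{k-1}.
\]
Using $x^k=u^{k-1}+\Delta^{k-1}$, we obtain $x^k-(\xi^k,0)\to0$ and
\begin{equation}\label{eq:query}
q^k=(\xi^k,Mt_{k-1}\beta^{k-1})+2\Delta^{k-1}-\Delta^{k-2}=(\xi^k,Mt_{k-1}\beta^{k-1})+o(t_{k-1}).
\end{equation}

Put $v^k=\pi_2q^k/(Mt_k)$, $\eta^k=\pi_2y^k/(Mt_k)=v^k-\beta^k$, and $p^k=\eta^k/R$. Minimality of $y^k$ with respect to $\xi$, together with \eqref{eq:query}, gives Definition~\ref{d:driven}(a). Minimality with respect to $w$ says that $\eta^k$ minimizes
\[
G(\eta)+\frac{\Psi(\xi^{k+1},t_k\eta/R)}{M^2t_k}+\frac12|\eta-v^k|^2.
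\]
The middle term is at most $\nu|\eta|$ in absolute value.

By \eqref{eq:query} and Lemma~\ref{l:steady}, for $k$ outside a negligible set we have $|v^j-\beta^{j-1}|\le\nu$ whenever $|j-k|\le m+2$. Apply $(*)$ at these indices in turn. By Lemma~\ref{l:clock}(i), $\beta^{k-m-2}$ is within $r'$ of $K$. By (ii), $\beta^{k-m-1}$ is within $r'$ of an endpoint. By (iii), there are then $i$ and a sign with $|\beta^j-b_{i+j}^\pm|\le r'$ for $k-m-1\le j\le k+m$. Hence $|p^j-d_{i+j}^\pm|\le(2r'+\nu)/R\le\delta$ for $|j-k|\le m$, which is Definition~\ref{d:driven}(b).
\end{proof}

\subsection{Failure of the DRS method}

\begin{theorem}[Dynamics and failure of DRS]\label{t:DRS}
In both statements below, a run of \eqref{eq:DRS} may use any starting points, any choice of proximal points, and any parameters satisfying Assumption~\ref{as:DRS}.
\begin{enumerate}[(i)]
\item Let $\varphi:\R^n\to\R$ be Lipschitz, $W$ a smooth compactly supported vector field, and $\varepsilon>0$. There are a seminorm $f$ and a Lipschitz function $g$ on $\R^{n+2}$, with $F(\xi,0)=\varphi(\xi)$ and $F(\xi,w)\ge\varphi(\xi)+|w|$, such that in every run $\pi_2x^k\to0$ and all limit curves of $\{\pi_1x^k\}$, for $t_k=\sigma_k$, satisfy \eqref{eq:flow}.
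\item There are a seminorm $f$ and a Lipschitz function $g$ on $\R^4$ such that $F$ is coercive, $\min F=0$, $F(S)\subseteq\{0,1\}$, and every run is bounded. Every accumulation point $\bar x$ of $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ or $\{u^k\}$ lies in $\mathcal A\times\{0\}$ and satisfies
\[
F(\bar x)\ge\tfrac12,\qquad\dist\big(0,\partial f(\bar x)+\partial g(\bar x)\big)\ge\tfrac1{\sqrt2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For \eqref{eq:fg} we have $F(\xi,0)=\varphi(\xi)$ and $F\ge\varphi+4M|w|$. Thus (i) follows from Proposition~\ref{p:DRS} and Theorem~\ref{t:ratchet}.

For (ii), use the data of Section~\ref{ss:annulus}. Then $F$ is coercive with minimum $0$. Proposition~\ref{p:DRS} and Lemma~\ref{l:annulus}(i) give boundedness and place $\bar x$ in $\mathcal A\times\{0\}$, where $F\ge1/2$. Subgradients of $f$ have zero first component. Hence Lemma~\ref{l:annulus}(ii) gives the distance bound, and shows that $(\xi,0)\in S$ forces $|\xi|\in\{0,1\}$. No point with $w\ne0$ is stationary, because there the second component of $\nabla f$ has modulus $6M$, while that of any subgradient of $g$ has modulus at most $2M$.
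\end{proof}

The instance in (ii) satisfies every hypothesis of \cite[Theorem 4.1]{AS}, including the one on $F(S)$, except Clarke regularity of $g$.

\begin{remark}
Regularity of the sum does not ensure that $0\in\partial F$ at an accumulation point. Take $n=1$, $\varphi=|\cdot|$, $\varepsilon=1/4$, and a smooth compactly supported $W\ge0$ that equals $3-\xi$ on $[0,5/2]$ and is at most $1/2$ on $[5/2,\infty)$. The last statement of Proposition~\ref{p:DRS} applies to $f=6M|w|+\varphi-g$. Now $F=|\xi|+6M|w|$ is a norm on $\R^3$. Runs are bounded as in Lemma~\ref{l:annulus}, and limit curves satisfy $\dot\xi\ge1/4$ for $\xi\le3/2$ and $\dot\xi\le-1/4$ for $\xi\ge5/2$. So every run accumulates only in $[3/2,5/2]\times\{0\}$.
\end{remark}

The example also has a consequence within the class studied in \cite{AS}.

\begin{corollary}\label{c:rate}
Let $f,g$ be the pair constructed for Theorem~\ref{t:DRS}(ii). There is $\delta_0>0$ such that, for any starting points and any parameters satisfying Assumption~\ref{as:DRS}, there is $k_0$ with the following property. For every $N$ there are a weakly convex function $g_N$, with $|g_N-g|\le1$ and $\Lip(g_N)\le\Lip(g)+1$, and a run of \eqref{eq:DRS} on $(f,g_N)$ such that
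\[
\dist\Big(0,\ \conv\bigcup_{|x-x^k|\le\delta_0}\partial(f+g_N)(x)\Big)\ge\frac12\qquad\text{for }k_0\le k\le N.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{l:annulus}(ii), upper semicontinuity and compactness, there is $\delta_0$ such that $\langle\pi_1s,e(\xi)\rangle\ge0.6$ whenever $\xi\in\mathcal A$, $|x-(\xi,0)|\le3\delta_0$ and $s\in\partial g(x)$. Fix a run on $(f,g)$. Choose $k_0$ so that $x^k$ is within $\delta_0$ of $\mathcal A\times\{0\}$ for $k\ge k_0$. The quadratic
\[
Q_k(y)=g(y^k)+\big(|y^k-q^k|^2-|y-q^k|^2\big)/(2\sigma_k)
\]
minorizes $g$ and touches it at $y^k$. Let $\tilde g$ be a mollification of $g$ with radius $\eta$, minus the constant $\eta\Lip(g)$. Put $g_N=\max\{\tilde g,Q_1,\dots,Q_N\}$. This is a maximum of finitely many functions with Lipschitz gradients, so it is weakly convex. Since $Q_k\le g_N\le g$, the first $N$ steps of the run are valid for $g_N$.

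We have $g-2\eta\Lip(g)\le\tilde g\le g$. The function $g-Q_k$ is coercive, so as $\eta\to0$ the set where $Q_k$ is active shrinks to $\{g=Q_k\}$. On the latter set $\nabla Q_k\in\partial g$. For small $\eta$, therefore, $|g_N-g|\le1$ and every element of $\partial g_N(x)$ is within $0.1$ of $\conv\partial g(\bar B(x,\delta_0))$, for all $x$. This gives the Lipschitz bound. It also gives $\langle\pi_1s,e(\xi)\rangle\ge1/2$ for $s\in\partial(f+g_N)(x)$ whenever $\xi\in\mathcal A$ and $|x-(\xi,0)|\le2\delta_0$, which proves the claim.
\end{proof}

\subsection{Recovering stationarity}

We next show that Theorem~\ref{t:DRS}(ii) would be false with a continuously differentiable $f$, and false without \eqref{eq:mono}. The first statement adapts the usual forward-backward descent estimate.

\begin{proposition}\label{p:C1}
Let $f,g$ be Lipschitz, with $f$ continuously differentiable, and let Assumption~\ref{as:DRS} hold. Then every bounded run of \eqref{eq:DRS} has a stationary accumulation point.
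\end{proposition}

\begin{proof}
Write $E_k$ for terms of size $O(|\alpha_k-\alpha_{k-1}|)+o(\alpha_{k-1})$. By \eqref{eq:mono}, $\sum_{k\le N}|E_k|=o(\sum_{k\le N}\alpha_k)$. Put $a^k=\nabla f(x^k)$. Uniform continuity of $\nabla f$ on bounded sets and \eqref{eq:id} give
\[
q^k=x^k-\sigma_ka^k+E_k,\qquad x^{k+1}=x^k-\sigma_k(a^k+s_g^k)+o(\alpha_k)=y^k+E_k.
\]
Hence $f(x^{k+1})=f(x^k)-\sigma_k\langle a^k,a^k+s_g^k\rangle+E_k$. Since $g_{\sigma_k}$ is $\Lip(g)$-Lipschitz,
\[
g(y^k)+\tfrac{\sigma_k}2|s_g^k|^2=g_{\sigma_k}(q^k)\le g(x^k)+\tfrac{\sigma_k}2|a^k|^2+E_k.
\]
Adding, $F(x^{k+1})\le F(x^k)-\frac{\sigma_k}2|a^k+s_g^k|^2+E_k$. Summation shows that $\liminf_k|a^k+s_g^k|=0$. Any accumulation point of a subsequence realizing this limit is stationary.
\end{proof}

For the second statement, very short steps erase the memory on which the clock depends. What remains is a perturbed backward-backward iteration. We use its classical interpretation as alternating minimization; see \cite{BCR}.

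\begin{theorem}[Alternating stepsizes]\label{t:alt}
Let $f,g:\R^d\to\R$ be Lipschitz, with $F$ coercive. Suppose that \eqref{eq:parDRS} holds with $\sigma_k=\tau_k=\alpha_k$, that $\{\alpha_{2j}\}$ is nonincreasing, that $\alpha_{2j-1}\le\alpha_{2j}$, and that $\sum_j\alpha_{2j-1}<\infty$. Then every run of \eqref{eq:DRS} is bounded, $F(x^k)$ converges, and all accumulation points of $\{x^k\}$ are stationary.
\end{theorem}

\begin{proof}
Put $t_j=\alpha_{2j}$, $\delta_j=\alpha_{2j-1}$, $Y_j=y^{2j}$ and $U_j=u^{2j}$. By \eqref{eq:id} and \eqref{eq:mom}, the points $U_{j-1}$, $x^{2j}$, $z^{2j}$ and $q^{2j}$ differ by $O(\delta_j)$. Thus
\[
Y_j\in\prox_{t_jg}\big(U_{j-1}+O(\delta_j)\big),\qquad U_j\in\prox_{t_jf}\big(Y_j+O(\delta_j)\big).
\]
As $\delta_j\le t_j$, the points $U_{j-1},Y_j,U_j$ differ by $O(t_j)$. Define
\begin{gather*}
\Phi_j(x,y)=f(x)+g(y)+\frac{|x-y|^2}{2t_j},\qquad V_j=(f+g_{t_j})(U_{j-1}),\\
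D_j=\Phi_j(U_{j-1},Y_j)-\min\Phi_j(\cdot,Y_j)\ge0.
\end{gather*}
Moving a proximal center by $O(\delta_j)$ changes both the envelope and the quadratic term at these points by $O(\delta_j)$. Therefore
\[
V_j=\Phi_j(U_{j-1},Y_j)+O(\delta_j),\qquad\min\Phi_j(\cdot,Y_j)=\Phi_j(U_j,Y_j)+O(\delta_j).
\]
For $t'\le t$ we have $g_{t'}\le g_t+\Lip(g)^2(t-t')$. To see this, test $g_{t'}(x)$ at $x+(t'/t)(y-x)$, where $y\in\prox_{tg}(x)$. Since $\Phi_j(U_j,Y_j)\ge(f+g_{t_j})(U_j)$, it follows that
\[
V_{j+1}\le V_j-D_j+O(\delta_j)+\Lip(g)^2(t_j-t_{j+1}).
\]
The last two terms are summable, and $V_j=F(U_{j-1})+O(t_j)$. Hence $F(U_j)$ converges, the run is bounded, and $\sum_jD_j<\infty$. Since $x^{k+1}-x^k\to0$, $F(x^k)$ converges too.

Ekeland's principle \cite{Ekeland} gives $X_j$ with $|X_j-U_{j-1}|\le\sqrt{D_jt_j}$ that minimizes $\Phi_j(\cdot,Y_j)+\sqrt{D_j/t_j}\,|\cdot-X_j|$. Adding its optimality condition to that of $Y_j$ yields
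\[
\dist\big(0,\partial f(X_j)+\partial g(Y_j)\big)\le2\sqrt{D_j/t_j}+O(\delta_j/t_j).
\]
Suppose that an accumulation point $\bar x$ is not stationary. By upper semicontinuity, there are $c>0$ and a ball around $\bar x$ such that $D_j+\delta_j\ge ct_j$ for all large $j$ with $U_{j-1}$ in the ball. The sum of $t_j$ over these $j$ is then finite. Since $|U_j-U_{j-1}|=O(t_j)$, the sequence cannot leave the ball after a sufficiently late visit close to $\bar x$. This contradicts $\sum_jt_j=\infty$.
\end{proof}

\section{Nonconvex PDHG method without Clarke regularity}\label{s:PDHG}

For \eqref{eq:PDHG} we place the clock in the dual variable. Fix $B\ge1$.

\begin{assumption}\label{as:PDHG}
The sequence $\{\alpha_k\}$ is admissible, $\tau_k,\sigma_k>0$ and $\tau_k/\alpha_k\to1$. For all large $k$, $\tau_k\sigma_k\le B$ and $0\le\theta_k\le B$.
\end{assumption}

This allows $\sigma_k\to\infty$, as required in \cite{AS}. Our instances have $\|L\|=1$, so $B=1$ covers the classical rule $\tau_k\sigma_k\|L\|^2\le1$, $\theta_k\in[0,1]$.

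\subsection{The PDHG abstract proximal scheme}

The first lemma will bring the variable $w$ down to the scale of the stepsize. The second describes its motion at that scale. Both refer to a fixed clock.

\begin{lemma}\label{l:decrease}
Let $\varrho>0$. For all sufficiently small $c>0$ the following holds. Suppose that $|w_0|\ge\varrho$, $|\beta_1|\le1$, $\sigma,\theta\in[0,2B]$, and
\[
\beta_2\in T\big(\beta_1+\sigma(w_1+\theta(w_1-w_0))\big),\qquad|w_j-\sh_1(w_{j-1}-\beta_j)|\le c\quad(j=1,2).
\]
Then $|w_2|\le|w_0|-c$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples with $c\to0$. Since $|\sh_1(w-\beta)|\le|w|$ for $|\beta|\le1$, the moduli of $w_0,w_1,w_2$ agree up to $o(1)$. Hence $|w_0-\beta_1|=|w_0|+1-o(1)$. Put $e=-w_0/|w_0|$. Squaring and using $|w_0|\ge\varrho$ gives $\langle e,\beta_1\rangle\ge1-o(1)$, so $\beta_1=e+o(1)$. Then $w_1=\sh_1(w_0-e)+o(1)=w_0+o(1)$, and the same argument gives $\beta_2=e+o(1)$.

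The argument $v$ of $T$ thus satisfies $v-\beta_2=\sigma w_0+o(1)$. By Lemma~\ref{l:clock}(i), $|v-\beta_2|\ge1/2$, so the direction of $v-\beta_2$ is $-e+o(1)$. This contradicts $\langle\beta_2,v-\beta_2\rangle\ge-|v-\beta_2|\cos\ell$.
\end{proof}

\begin{lemma}\label{l:contract}
Let $\varrho>0$ be sufficiently small, and put $\mathbb D=\bar B(0,4\varrho)$. For all sufficiently small $\eta>0$, the map $H(p)=\sh_{1-\eta}(\bar\omega p-1)$ has a fixed point $p_*\ne0$ to which its iterates converge uniformly on $\mathbb D$. Moreover, $p_*/|p_*|\to-1$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Let $\eta\le\varrho$, and note that $|H(p)|\le|p|+\eta$. On $\bar B(-1,5\varrho)$, the Jacobian of $\sh_{1-\eta}$ is zero inside the circle of radius $1-\eta$. Outside that circle it is within $O(\varrho)$ of the projection onto the real axis. Integrating along a segment, for $|p|,|p'|\le5\varrho$ we get
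\[
H(p)-H(p')=a\operatorname{Re}\big(\bar\omega(p-p')\big)+O(\varrho|p-p'|)\quad\text{for some }a\in[0,1].
\]
Applying this twice shows that $H^2$ has Lipschitz constant at most $\cos(\pi/m)+O(\varrho)<1$ on $\mathbb D$. Since $|H^2(0)|\le2\eta$, it maps $\mathbb D$ into itself for small $\eta$, and its unique fixed point there satisfies $p_*=O(\eta)$. The point $H(p_*)\in\mathbb D$ is also fixed by $H^2$, so $H(p_*)=p_*$. Uniform convergence follows. Finally, $H(0)=-\eta\ne0$, so $p_*$ is a positive multiple of $\bar\omega p_*-1$.
\end{proof}

Fix $\varphi$ and $W$ as in Section~\ref{ss:scheme}, $\varepsilon>0$, and the clock of period $m$. We choose constants in the following order. Take $\varrho\le1$ as in Lemma~\ref{l:contract}, with $8B(1+2B)\varrho\le r$. Take $c\le\varrho/4$ as in Lemma~\ref{l:decrease}. Take $\eta\le c/2$ as in Lemma~\ref{l:contract}, so small that $1-\eta>\cos\ell$ and that the points
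\[
d_j^+=b_j^+p_*/R,\qquad d_j^-=\overline{d_j^+},\qquad\text{where }R=|p_*|,
\]
form a dial. This is possible because they tend to $-b_j^\pm$ as $\eta\to0$. Let $\Psi$ and $\delta$ be given by Theorem~\ref{t:ratchet}, and set
\begin{equation}\label{eq:fgP}
L=\pi_2,\qquad f=MG,\qquad g(\xi,w)=\varphi(\xi)+M(1-\eta)|w|+\Psi\Big(\xi,\frac w{MR}\Big).
\end{equation}

\begin{proposition}\label{p:PDHG}
For all sufficiently large $M$, every run of \eqref{eq:PDHG} on \eqref{eq:fgP} under Assumption~\ref{as:PDHG} has the following properties: $\{z^k\}$ is bounded, $\pi_2x^k\to0$, and $\xi^k=\pi_1x^k$ is driven with $t_k=\tau_k$.
\end{proposition}

\begin{proof}
Choose $P\ge m+2$ such that $|H^j(p)-p_*|\le R\delta/4$ for $p\in\mathbb D$ and $j\ge P-m$. Then choose $\nu>0$ with $\nu\le\min\{c/8,\delta/8\}$ and $8P\nu\le R\delta/4$. Let $M$ satisfy $\Lip(\Psi)\le\nu M^2R/2$.

Put $\beta^k=z^k/M$, $w^k=\pi_2x^k/M$ and $p^k=w^{k+1}/(Rt_k)$. Minimality of $x^{k+1}$ with respect to $\xi$ gives Definition~\ref{d:driven}(a). Homogeneity of $G$ and optimality with respect to $w$ give, for large $k$,
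\begin{align}
\beta^{k+1}&\in T\big(\beta^k+\sigma_k(w^k+\theta_k(w^k-w^{k-1}))\big),\label{eq:dual}\\
w^{k+1}&=\sh_{(1-\eta)t_k}\big(w^k-t_k(\beta^{k+1}+\nu^k)\big),\label{eq:primal}
\end{align}
where $|\nu^k|\le|\alpha_k/\tau_k-1|+\nu/2\le\nu$. In particular $\beta^{k+1}\in K$, so $\{z^k\}$ is bounded. Let $\mathcal N$ be the negligible set of indices that are not $(\nu,P)$-steady. For large $k\notin\mathcal N$, \eqref{eq:primal} gives
\begin{equation}\label{eq:scaled}
\big|w^{j+1}/t_k-\sh_{1-\eta}(w^j/t_k-\beta^{j+1})\big|\le4\nu\qquad\text{for }|j-k|\le P.
\end{equation}

\emph{Reaching the scale of the stepsize.} Put $D_k=(|w^k|-2\varrho t_k)_+$. We claim that, for large $k$,
\begin{equation}\label{eq:D}
D_{k+2}\le(D_k-ct_k/2)_++6t_k\mathbf 1_{\mathcal N}(k).
\end{equation}
Let $k\notin\mathcal N$, and note that $\eta+4\nu\le c$. If $|w^k|\ge\varrho t_k$, then \eqref{eq:dual}, \eqref{eq:scaled} and Lemma~\ref{l:decrease} give $|w^{k+2}|\le|w^k|-ct_k$. This implies \eqref{eq:D}, since $2\varrho\nu\le c/2$. If $|w^k|<\varrho t_k$, then $|w^{k+2}|\le(\varrho+2c)t_k\le2\varrho t_{k+2}$, so $D_{k+2}=0$. For $k\in\mathcal N$, the bounds $|w^{j+1}|\le|w^j|+t_j$ and $t_{k+1}\le2t_k$ give $D_{k+2}\le D_k+5t_k$. This proves the claim.

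Because $t_{k+1}\le2t_k$, the stepsizes are nonsummable along each parity class. Iterating \eqref{eq:D} gives
\[
D_{k+2j}\le\Big(D_k-\frac c2\sum_{i<j}t_{k+2i}\Big)_++o(1)\qquad\text{as }k\to\infty,
\]
uniformly over $j$ for which the sum is at most $2$. Cutting each parity class into consecutive stretches with sums in $[1,2]$ shows that $D_k\to0$. Thus $w^k\to0$. Next, \eqref{eq:D} gives
\[
\min\{D_k,ct_k/2\}\le D_k-D_{k+2}+6t_k\mathbf 1_{\mathcal N}(k).
\]
Summing shows that $\{k:D_k>ct_k/2\}$ is negligible. Hence $|w^k|\le3\varrho t_k$ outside a negligible set.

\emph{Following the dial.} By Lemma~\ref{l:steady}, for $k$ outside a negligible set we have $k\notin\mathcal N$ and $|w^j|\le4\varrho t_k$ for $|j-k|\le P$. For $k-P<j\le k+P$, the argument of $T$ in \eqref{eq:dual} at index $j$ is then within $8B(1+2B)\varrho\le r$ of $\beta^j\in K$. By Lemma~\ref{l:clock}, there are $i$ and a sign such that $\beta^{j+1}=b_{i+j}^\pm$ for all these $j$.

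By conjugation we may assume that the sign is $+$. Put $\tilde p_j=w^{j+1}/(t_kb_{i+j}^+)$. Then $\tilde p_{k-P}\in\mathbb D$, and \eqref{eq:scaled} reads $|\tilde p_j-H(\tilde p_{j-1})|\le4\nu$. Since $H$ is nonexpansive,
\[
|\tilde p_j-p_*|\le R\delta/4+8P\nu\le R\delta/2\qquad\text{for }|j-k|\le m.
\]
Finally, $p^j=(t_k/t_j)\,\tilde p_jb_{i+j}^+/R$, so $|p^j-d_{i+j}^+|\le(\delta/2+\nu)/(1-\nu)\le\delta$. This is Definition~\ref{d:driven}(b).
\end{proof}

\subsection{Failure of the PDHG method}

\begin{theorem}[Dynamics and failure of PDHG]\label{t:PDHG}
Fix $B\ge1$. In both statements below, $L=\pi_2$, $f:\R^2\to\R$ is piecewise linear, and $g$ is Lipschitz. A run of \eqref{eq:PDHG} may use any starting points, any choice of proximal points, and any parameters satisfying Assumption~\ref{as:PDHG}.
\begin{enumerate}[(i)]
\item Let $\varphi:\R^n\to\R$ be Lipschitz, $W$ a smooth compactly supported vector field, and $\varepsilon>0$. There is an instance of \eqref{eq:P2} on $\R^{n+2}$, with $F(\xi,0)=\varphi(\xi)$ and $F(\xi,w)\ge\varphi(\xi)+|w|$, such that in every run $\pi_2x^k\to0$ and all limit curves of $\{\pi_1x^k\}$, for $t_k=\tau_k$, satisfy \eqref{eq:flow}.
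\item There is an instance of \eqref{eq:P2} on $\R^4$ such that $F$ is coercive, $\min F=0$, $F(S)\subseteq\{0,1\}$, and $\{x^k\}$ and $\{z^k\}$ are bounded in every run. Every accumulation point $\bar x$ of $\{x^k\}$ satisfies
\[
F(\bar x)\ge\tfrac12,\qquad\dist\big(0,L^*\partial f(L\bar x)+\partial g(\bar x)\big)\ge\tfrac1{\sqrt2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{eq:fgP}, with $M$ so large that Proposition~\ref{p:PDHG} applies and
\[
M(1-\eta-\cos\ell)-\Lip(\Psi)/(MR)\ge1.
\]
Then $F\ge\varphi+|w|$, with equality at $w=0$. Statement (i) follows from Proposition~\ref{p:PDHG} and Theorem~\ref{t:ratchet}.

For (ii), use the data of Section~\ref{ss:annulus}. By homogeneity, $\langle s,w\rangle=G(w)\ge-|w|\cos\ell$ for $s\in\partial G(w)$. Hence every $s\in L^*\partial f(w)+\partial g(\xi,w)$ satisfies $\langle\pi_2s,w\rangle\ge|w|$, and stationary points have $w=0$. Since $\pi_1L^*=0$, Lemma~\ref{l:annulus}(ii) shows that they also have $|\xi|\in\{0,1\}$, and gives the distance bound on $\mathcal A\times\{0\}$. By Proposition~\ref{p:PDHG} and Lemma~\ref{l:annulus}(i), the sequences are bounded and $\bar x\in\mathcal A\times\{0\}$, where $F\ge1/2$.
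\end{proof}

\begin{remark}
The ratchet oscillates at infinitely many scales, so our examples say nothing about semialgebraic problems. We do not claim that dimension four is minimal, or that $f$ can be taken convex in Theorem~\ref{t:PDHG}.
\end{remark}

\end{document}
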